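# The Price of Not Knowing the Distance to the Optimum: Best Convergence Rate of the $(\mu/\mu_w,\lambda)$-ES with Comparison-based Step-size Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract:** On spherical functions, the fastest step-size rule for the $(\mu/\mu_w,\lambda)$-ES is the scale-invariant one, which needs the distance to the optimum. We ask how much is necessarily lost by a rule that only sees the offspring and their ranks. We prove that the loss in convergence rate is strictly positive, whatever the memory and computing power of the rule. We then determine its order. For a fixed population in large dimension $d$, it is $\Theta(d^{-2})$, a fraction $\Theta(1/d)$ of the optimal rate, and a simple path length rule attains this order. For fixed weights, $d\ge3$ and a large population size $\lambda$, it is $\Theta(\lambda^{-4+2/d})$. The lower bound in large dimension rests on a reverse thin-shell inequality for polytopes.

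**Key-words:** Evolution Strategies, Step-size Adaptation, Log-linear Convergence, Lower Bounds, Weighted Recombination, Polytopes

## 1 Introduction

The $(\mu/\mu_w,\lambda)$ Evolution Strategy (ES) samples $\lambda$ Gaussian offspring around a parent and moves to a weighted mean of the $\mu$ best. Jebalia and Auger [1], extending [2], identified its best convergence rate $V^*$ on spherical functions. This rate is obtained by keeping the step-size proportional to the distance to the optimum. They used it to tune $\mu$ independently of any real step-size rule, and remarked that a real rule would come close to $V^*$ if it could hold the ratio of step-size to distance near its best value.

A real rule has to infer the distance from the rankings, while the distance changes randomly at each iteration. This raises the question studied here: *can a comparison-based step-size rule reach $V^*$, and if not, how close can the best one get?*

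Earlier work concerns either particular rules or the order of the rate.

- Log-linear behavior with recombination and real adaptation is proved in [3], and convergence for a small learning rate and a large damping in [4]. The rate is an expectation under a stationary law which is not explicit.
- For the $(1+1)$-ES, the rate on the sphere is known up to constant factors [5].
- Cumulative step-size adaptation [6] has been compared with the optimum through steady-state approximations. With classical parameters, these predict a fraction $2(\sqrt2-1)\approx83\%$ of the optimal progress as $d\to\infty$ [7]. Large populations are treated in the same way in [8].
- The counting arguments of [9] bound the speed of all comparison-based algorithms. They do not separate the comparison-based rules of a given ES from its scale-invariant rule.

To our knowledge, it had been proved neither that $V^*$ is out of reach, nor that a comparison-based rule obtains a fraction $1-o(1)$ of it as $d\to\infty$. We prove both, with matching orders for the gap. Section 2 defines the gap, and Section 3 shows that it is positive. Sections 4 and 5 determine its order for large dimensions and for large populations. All proofs are in the appendix.

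**Preliminary Notations** Throughout, $d\ge2$, $\lambda\ge2$, $1\le\mu\le\lambda$, and the weights $w^1,\dots,w^\mu$ are positive with sum one. We put
$$\omega=\sum_i(w^i)^2,\qquad c_w=-\sum_i w^iE[\mathcal N^{i:\lambda}],$$
where $\mathcal N^{i:\lambda}$ is the $i$-th smallest of $\lambda$ independent standard normal variables. The Euclidean norm is $\|\cdot\|$ and the $L^p$ norm is $\|\cdot\|_p$. The positive constants $c,C$ may change from line to line.

## 2 Mathematical Formulation of the ES with a Comparison-based Step-size Rule

We minimize $g(\|x-x^*\|)$, with $g$ strictly increasing, from a fixed point $X_0\ne x^*$. The offspring at iteration $n$ are $X_n+\sigma_nN_n^i$, $1\le i\le\lambda$, where the $N_n^i$ are independent with law $\mathcal N(0,I_d)$. If $i{:}\lambda$ is the index of the $i$-th best offspring, then
$$X_{n+1}=X_n+\sigma_nM_n,\qquad M_n=\sum_{i=1}^\mu w^iN_n^{i:\lambda}.$$
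We write $R_n=\|X_n-x^*\|$ and $\mathrm{CR}=\limsup_n\frac1n\ln R_n$. A smaller CR means faster convergence.

Let $Z(\sigma)$ be the value of $R_1$ when $R_0=1$ and $\sigma_0=\sigma$. As in [1], let
$$V(\sigma)=E\ln Z(\sigma),\qquad V^*=\inf_{\sigma>0}V(\sigma).$$
The scale-invariant rule $\sigma_n=\sigma R_n$ has rate $V(\sigma)$. We have $V^*<0$ whenever $c_w>0$, in particular for $\mu\le\lambda/2$ (Lemma 1).

**Definition 1** *A step-size rule is* comparison-based *if $\sigma_n>0$ is a measurable function, the same for all $x^*$, of an independent random seed and of the mutation vectors and complete rankings of iterations $0,\dots,n-1$. The* price *$\Pi$ is the infimum of the $\gamma\ge0$ for which some comparison-based rule satisfies $\mathrm{CR}\le V^*+\gamma$ almost surely, for every $x^*\ne X_0$.*

The rule may depend on $d$, $\lambda$ and the weights. Our lower bounds hold in a stronger sense than Definition 1 requires. We call $\gamma$ *unavoidable* if every comparison-based rule satisfies $\mathrm{CR}\ge V^*+\gamma$ almost surely, for Lebesgue-almost every $x^*$. This implies $\Pi\ge\gamma$. Exceptional points must be allowed, since a rule could have one particular $x^*$ built in.

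Each comparison places $x^*$ on one side of the bisector of two offspring. The *cell* $K_n$ is the intersection of the open half-spaces obtained in this way before iteration $n$.

## 3 Unattainability of the Scale-invariant Rate

By a *polytope* $K$ we mean a nonempty bounded intersection of a finite list of open half-spaces, possibly redundant. Let $s_j(x)$ be the distance from $x\in K$ to the $j$-th hyperplane. The quantity
$$H_K(x,t)=\sum_j\min\{1,\ t^2/s_j(x)^2\}$$
is a smoothed count of the hyperplanes within distance $t$ of $x$. All our lower bounds come from the following proposition.

**Proposition 1** *There is an absolute constant $c_0>0$ with the following property. Let $a,t,\bar\sigma>0$, $m,\beta\ge1$ and $0<\varepsilon\le b\le B$. Put $p=b^2/B^2$ and $\Delta(\sigma)=\min\{1,(V(\sigma)-V^*)/\varepsilon\}$. Assume that:*

*(a) $V^*\le-a-2b$, and $\|(-\ln Z(\sigma)-a)^+\|_2\le B$ for all $\sigma$;*

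*(b) $\Delta(\sigma)=1$ for $\sigma>\bar\sigma$;*

*(c) $t\le c_0\,pm(e^a-1)/(\lambda^2\sqrt d)$;*

*(d) for every polytope $K$ and $x$ uniform in $K$,*
$$E\,(1-H_K(x,t)/m)^+\le p/4+\beta\,E\,\Delta(\bar\sigma/\|x\|).$$

*Then $\varepsilon p/(8\beta)$ is unavoidable.*

**Summary of the proof** We draw $x^*$ uniformly in a cube, so that it remains uniform on the part of the cube inside $K_n$. If the ES converges fast, then at a positive fraction of the iterations all earlier bisectors were drawn at larger scales, and few of them pass near $x^*$. By (d), the rule then cannot know $R_n$ precisely enough.

**Theorem 1** *For all $d\ge2$, $\lambda$ and weights such that $V^*<0$, some $\gamma>0$ is unavoidable. In particular, $\Pi>0$.*

**Summary of the proof** Since $V$ is analytic, the positions of $x^*$ for which a given step-size is nearly optimal form a set of small volume. This gives (d).

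## 4 Optimal Comparison-based Adaptation for Large Dimensions

In this section $\lambda$ and the weights are fixed, with $c_w>0$, and constants may depend on them. We set
$$\hat\sigma=\frac{c_w}{\omega d},\qquad h=\frac{c_w^2}{\omega d},\qquad\tau=\Big\lceil\frac1{4h}\Big\rceil .$$
The values $\hat\sigma$ and $-h/2$ are the classical first-order approximations of the optimal step-size and of $V^*$ (see [1, 10]).

**The path length rule.** Let $[\Lambda]$ be the point of $[1/2,2]$ nearest to $\Lambda$. Start from any $\sigma_0>0$. For $j\ge0$ and $0\le k<\tau$, put
$$\sigma_{j\tau+k}=\sigma_{j\tau}e^{-kh/2},\qquad \sigma_{(j+1)\tau}=\sigma_{j\tau}e^{-\tau h/2}[\Lambda_j],\qquad \Lambda_j=\frac{\big\|\sum_{k<\tau}M_{j\tau+k}\big\|^2}{\tau\omega d}.\tag{1}$$

Comparing a path length with its value under random selection is the idea of cumulative adaptation [6]. Rule (1) also decreases the step-size at the anticipated optimal rate, so that the path length only has to correct errors.

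**Theorem 2 (Price for Large Dimensions)** *For $d$ large enough:*

*(i) rule (1) satisfies $\mathrm{CR}\le V^*+Cd^{-2}$ almost surely, for all $x^*\ne X_0$ and $\sigma_0>0$;*

*(ii) $cd^{-2}$ is unavoidable.*

*Hence $\Pi=\Theta(d^{-2})$, and the best comparison-based rate is $(1-\Theta(1/d))\,V^*$.*

**Summary of the proof** A small relative error $z$ on the step-size costs about $z^2/d$ per iteration. Under (1), each block of $\tau$ iterations contracts $z$ and adds a noise of size $d^{-1/2}$, which gives (i). For (ii), the next proposition shows that no rule can keep $z$ much below $d^{-1/2}$.

**Proposition 2 (Reverse Thin-shell Inequality)** *Let $x$ be uniform in a polytope $K\subset\mathbb R^d$, and let $0<\eta\le1$. Then*
$$E\Big(1-\frac1dH_K\big(x,\eta/\sqrt d\,\big)\Big)^+\le30\,\eta^{-3/2}\Big(E\min\{1,\ d\ln^2\|x\|\}\Big)^{1/4}.$$

**Summary of the proof** We modify the radial vector field so that it has no flux through the facets, and we integrate by parts.

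The closest earlier result is due to Rademacher and Vempala [11]. They bound the variance of $\|x\|^2$ from below, with a logarithmic loss, for polytopes with polynomially many facets, and deduce lower bounds for randomized algorithms. Here the list of half-spaces is arbitrarily long, the variance has to be truncated, and no logarithm can be lost.

## 5 Optimal Comparison-based Adaptation for Large Population Sizes

We now fix $d\ge3$ and let $\lambda$ grow, which is the regime of [1].

**The cell rule with target $\sigma$.** Put
$$\sigma_n=\sigma\sup_{x\in K_n}\|X_n-x\|\ \text{ if $K_n$ is bounded},\qquad\sigma_n=n+1+\|X_n-X_0\|\ \text{ otherwise.}\tag{2}$$

**Theorem 3 (Price for Large Population Sizes)** *Let $d\ge3$.*

*(i) Fix $\mu$ and the weights. For $\lambda$ large, $V$ has a unique minimizer $\sigma_{opt}$, and rule (2) with this target satisfies $\mathrm{CR}\le V^*+C\lambda^{-4+2/d}$. Moreover, $c\lambda^{-4+2/d}$ is unavoidable. Hence $\Pi=\Theta(\lambda^{-4+2/d})$.*

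*(ii) Fix $\sigma_{\min}>0$. There are $C$ and $\lambda_0$, depending only on $d$ and $\sigma_{\min}$, such that for all $\lambda\ge\lambda_0$, $\mu\le\lambda$, weights and targets $\sigma\ge\sigma_{\min}$, rule (2) satisfies*
$$\mathrm{CR}\le V(\sigma)+C\mu\lambda^{-3/2+1/d}\ln\lambda.$$

*Both upper bounds hold almost surely for every $x^*\neq X_0$.*

**Summary of the proof** One ranking locates $x^*$ within $\lambda^{-2}R_n$. For fixed $\mu$, the next parent is at distance about $\lambda^{-1/d}R_n$. The loss is the square of the ratio of these two lengths.

The error in (ii) tends to zero uniformly in $\mu$. Thus every rate $V(\sigma)$ with $\sigma$ bounded away from zero is attained up to $o(1)$ without knowing the distance, however $\mu$ grows with $\lambda$.

## 6 Conclusion

No comparison-based step-size rule reaches the optimal rate of [1]. The best rule misses it by $\Theta(d^{-2})$ in large dimension and by $\Theta(\lambda^{-4+2/d})$ for large populations. In large dimension, a rule that stores a single vector has the same order of loss as the best rule with unlimited memory. We have not determined the leading constants, nor the order of the price when $\mu$ grows. In particular, Theorem 3(ii) is not claimed to be sharp.

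## References

[1] M. Jebalia and A. Auger. Log-linear convergence of the scale-invariant $(\mu/\mu_w,\lambda)$-ES and optimal $\mu$ for intermediate recombination for large population sizes. INRIA Research Report 7275, 2010.

[2] A. Auger and N. Hansen. Reconsidering the progress rate theory for evolution strategies in finite dimensions. *GECCO*, 2006.

[3] C. Touré, A. Auger and N. Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. arXiv:2107.08847.

[4] A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263.

[5] D. Morinaga, K. Fukuchi, J. Sakuma and Y. Akimoto. Convergence rate of the (1+1)-evolution strategy with success-based step-size adaptation on convex quadratic functions. arXiv:2103.01578.

[6] N. Hansen and A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation* 9, 2001.

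[7] D. V. Arnold and H.-G. Beyer. Performance analysis of evolutionary optimization with cumulative step length adaptation. *IEEE Trans. Automatic Control* 49, 2004.

[8] A. Omeradzic and H.-G. Beyer. Mutation strength adaptation of the $(\mu/\mu_I,\lambda)$-ES for large population sizes on the sphere function. arXiv:2408.09761.

[9] H. Fournier and O. Teytaud. Lower bounds for comparison based evolution strategies using VC-dimension and sign patterns. *Algorithmica* 59, 2011.

[10] Y. Akimoto, A. Auger and N. Hansen. Quality gain analysis of the weighted recombination evolution strategy on general convex quadratic functions. arXiv:1608.04813.

[11] L. Rademacher and S. Vempala. Dispersion of mass and the complexity of randomized geometric algorithms. arXiv:cs/0608054.

[12] V. A. Pliss. On a conjecture of Smale. *Differentsial'nye Uravneniya* 8, 1972.

[13] C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik* 12, 1974.

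[14] R. Kannan and H. Narayanan. Random walks on polytopes and an affine interior point method for linear programming. *Math. Oper. Res.* 37, 2012.

## Appendix

### Useful Definitions and Preliminary Results

Let $\mathcal F_n$ be generated by the data on which $\sigma_n$ may depend, and let $\mathcal G_n$ be generated by $\mathcal F_n$ and $x^*$. By *the LLN* we mean the martingale law of large numbers: if $U_k$ is $\mathcal G_{k+1}$-measurable and $\mathrm{Var}(U_k|\mathcal G_k)$ is bounded by a constant, then $\frac1n\sum_{k<n}(U_k-E[U_k|\mathcal G_k])\to0$ almost surely.

Consider one iteration from $e_1=(1,0,\dots,0)$ with $x^*=0$, so that $Z(\sigma)=\|e_1+\sigma M\|$. Whatever $\sigma$, the step $M$ is one of the vectors $M_\pi=\sum_iw^iN^{\pi(i)}$, where $\pi$ is a permutation of $\{1,\dots,\lambda\}$. Each $M_\pi$ has law $\mathcal N(0,\omega I_d)$. Put
$$\xi_\pi=\langle M_\pi,e_1\rangle,\qquad\theta=\max_\pi\xi_\pi^2/\|M_\pi\|^2,\qquad\kappa=-\tfrac12\ln(1-\theta)\ge\theta/2.$$
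Then
$$e^{-\kappa}\max\{1,\sigma\|M\|\}\le Z(\sigma)\le1+\sigma\|M\|,\qquad Z(\sigma)^2\ge1-2\theta+\tfrac12\sigma^2\|M\|^2.\tag{3}$$
The first inequality follows by projecting orthogonally to $M$ or to $e_1$. The last follows from $2\sigma\|M\|\sqrt\theta\le2\theta+\frac12\sigma^2\|M\|^2$.

For a standard normal $\zeta$ and an independent $\chi^2_{d-1}$ variable,
$$P(\zeta^2>u\chi^2_{d-1})\le Ee^{-u\chi^2_{d-1}/2}=(1+u)^{-(d-1)/2}.$$
Taking $u=e^{2s}-1$ gives
$$P(\kappa>s)\le\lambda!\,e^{-(d-1)s}.\tag{4}$$
At iteration $k$ we define $\theta_k,\kappa_k$ in the same way, with $u_k=(X_k-x^*)/R_k$ in place of $e_1$. By isotropy these pairs are i.i.d., and the law of $R_{k+1}/R_k$ given $\mathcal G_k$ is that of $Z(\sigma_k/R_k)$.

**Lemma 1** *The function $V$ is analytic on $]0,\infty[$, with $V(0+)=0$ and $V(+\infty)=+\infty$. If $c_w>0$, then $V^*<0$. For every rule, almost surely,*
$$\mathrm{CR}-V^*=\limsup_n\frac1n\sum_{k<n}\big(V(\sigma_k/R_k)-V^*\big).\tag{5}$$

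**Proof.** By (3) and (4), $|\ln Z(\sigma)-\ln^+\sigma|$ is bounded by a square-integrable variable that does not depend on $\sigma$. This gives both limits, and gives (5) by the LLN.

As a function of the offspring, $\ln Z$ does not involve $\sigma$. Therefore $\sigma^{\lambda d}V(\sigma)$ is an absolutely convergent Laplace transform in $\sigma^{-2}$, and $V$ is analytic. Finally, $V(\sigma)\le\frac12E[Z(\sigma)^2-1]=-c_w\sigma+o(\sigma)$ as $\sigma\to0$. □

**Lemma 2** *If a Borel set $S$ fills at most half of every ball of radius $t$, and $x$ is uniform in a polytope $K$, then $E(1-H_K(x,t))^+\le2P(x\notin S)$.*

**Proof.** If $H_K(x,t)<1$, then $B(x,t)\subset K$. Integrate $\frac12\le\mathrm{vol}(B(x,t)\setminus S)/\mathrm{vol}\,B(x,t)$ over these $x$. By Fubini's theorem, the right side integrates to at most $\mathrm{vol}(K\setminus S)$. □

### Proof of Proposition 1

Fix a rule, and draw $x^*$ uniformly in an arbitrary open cube, independently of the seed and the mutations. Let $\gamma=\varepsilon p/(8\beta)$ and $A=\{\mathrm{CR}\le V^*+\gamma\}$. It suffices to show that $P(A)=0$.

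In this proof we add the half-spaces of the cube to the list defining $K_n$. For fixed seed and mutations, induction on $n$ shows that the optima producing the observed rankings are, up to a null set, the points of $K_n$. So $x^*$ is uniform in $K_n$ given $\mathcal F_n$. Put
$$r_n=\sigma_n/\bar\sigma,\qquad\Delta_n=\Delta(\sigma_n/R_n),\qquad\Theta_n=(1-H_{K_n}(x^*,tr_n)/m)^+.$$
Assumption (d), applied to $(K_n-X_n)/r_n$, gives
$$E[\Theta_n-p/4-\beta\Delta_n\mid\mathcal F_n]\le0.\tag{6}$$
By (5), almost surely on $A$,
$$\limsup_N\frac1N\sum_{n\le N}\Delta_n\le\frac p{8\beta}.\tag{7}$$

**Step 1: Record times.** This step is an $L^2$ version of Pliss's argument [12]. Let $S_n=-\ln R_n-an$. On $A$ we have $\liminf S_n/n\ge b$, because $\gamma\le b$. Call $n\geq1$ a record if $S_n\ge S_k$ for all $k<n$. The running maximum increases only at records, and by at most the last increment. Hence
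$$S_N-S_0\le\big(\#\{\text{records}\le N\}\big)^{1/2}\Big(\sum_{1\le n\le N}\big((S_n-S_{n-1})^+\big)^2\Big)^{1/2}.$$
The terms of the sum are at most $\kappa_{n-1}^2$, and their conditional means are at most $B^2$ by (a). By the LLN, records have lower density at least $p$ on $A$.

Call a record *good* if $\Delta_n<1$. By (7), good records have lower density at least $7p/8$ on $A$. By (b), they satisfy
$$r_n\le R_n\le e^{-a(n-k)}R_k\qquad(k<n).\tag{8}$$

**Step 2: Few bisectors pass near $x^*$.** Let $R_k\rho_{kij}$ be the distance from $x^*$ to the bisector of offspring $i$ and $j$ of iteration $k$. The vectors $N_k^i-N_k^j$ and $N_k^i+N_k^j$ are independent. Thus, given $\mathcal G_k$, $\rho_{kij}$ has the law of $|\nu_1+G|$, where $\nu$ is uniform on the unit sphere and $G$ is an independent centered normal variable.

The density of $\nu_1$ is at most $C\sqrt d$ on $[-\frac12,\frac12]$. The density of $G$ is at most $C$ outside $[-\frac14,\frac14]$, whatever its variance. Splitting according to whether $|G|\le\frac14$ gives $P(\rho_{kij}\le u\mid\mathcal G_k)\le C_0\sqrt d\,u$, with $C_0$ absolute, first for $u\le\frac14$ and then for all $u$. Consequently
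$$E[\min\{1,u^2/\rho_{kij}^2\}\mid\mathcal G_k]\le2C_0\sqrt d\,u.$$
Take $c_0=1/(8C_0)$ and define
$$U_k=\sum_{i<j}\sum_{l\ge1}\min\{1,\ t^2e^{-2al}/\rho_{kij}^2\}.$$
By (c), $E[U_k|\mathcal G_k]\le C_0\lambda^2\sqrt d\,t/(e^a-1)\le pm/8$. The conditional second moments are bounded, by Minkowski's inequality. By (8),
$$\sum_{n\le N\text{ good}}H_{K_n}(x^*,tr_n)\le\sum_{k<N}U_k+O(1),$$
where the almost surely bounded last term accounts for the cube. The LLN and Step 1 give, on $A$,
$$\liminf_N\frac1N\sum_{n\le N}\Theta_n\ge\frac{3p}4.\tag{9}$$

**Step 3: Conditioning on $A$.** We use two results of Borell [13]. Weak limits of log-concave probability measures are log-concave. A log-concave probability measure on $\mathbb R^d$ has a density on the affine hull of its support.

The conditional law of $x^*$ given $\mathcal F_\infty$ is almost surely the weak limit of the uniform laws on $K_n$. It is therefore either a Dirac mass or atomless. On $A$, the point $x^*$ equals the $\mathcal F_\infty$-measurable point $\lim X_n$. So, up to a null set, $A$ is contained in the event that this law is a Dirac mass. On that event $x^*=E[x^*|\mathcal F_\infty]$. Hence $A\in\mathcal F_\infty$ up to a null set, and $P(A|\mathcal F_n)\to\mathbb 1_A$ in $L^1$.

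Multiply (6) by $P(A|\mathcal F_n)$, take expectations and average. This gives
$$\limsup_NE\Big[\mathbb 1_A\frac1N\sum_{n\le N}(\Theta_n-p/4-\beta\Delta_n)\Big]\le0.$$
By (7), (9) and Fatou's lemma, the left side is at least $\frac{3p}8P(A)$. Thus $P(A)=0$. □

### Proof of Theorem 1

Apply Proposition 1 with $a=b=|V^*|/3$, $B=\max\{b,\|\kappa\|_2\}$, $m=1$, $\beta=2$, and equality in (c). Choose $\bar\sigma$ such that $V\ge0$ beyond $\bar\sigma$. Then (a) and (b) hold for every $\varepsilon\le b$.

The sets $\{x\neq0:V(\bar\sigma/\|x\|)<V^*+\varepsilon\}$ are bounded, since $V(0+)=0$. They decrease to a null set as $\varepsilon\to0$, since $V$ is analytic and not constant. For small $\varepsilon$, their volume is thus less than half that of a ball of radius $t$, and Lemma 2 gives (d). □

### Proof of Proposition 2

Let $t=\eta/\sqrt d$ and $\delta=E\min\{1,d\ln^2\|x\|\}$. On $K$, define
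$$b_j=t\,\frac{\nabla s_j}{s_j},\qquad Q=\Big(I+\sum_jb_jb_j^T\Big)^{-1},\qquad u=\frac x{\sqrt{1+\|x\|^2}},\qquad v=Qu,\qquad q=u^TQu\le1.$$
The matrix $Q^{-1}$ is a regularized form of the Dikin metric (see [14]). Since $b_j^TQb_j\le\min\{1,\|b_j\|^2\}$, we have
$$d-\mathrm{tr}\,Q=\sum_jb_j^TQb_j\le H_K(x,t).$$
It therefore suffices to bound $E\,\mathrm{tr}\,Q/d$.

**Step 1: The derivative of $v$.** Differentiating $Q^{-1}v=u$ gives
$$Dv=Q(Du+S),\qquad Du=\frac{I-uu^T}{\sqrt{1+\|x\|^2}},\qquad S=\frac2t\sum_j\langle b_j,v\rangle\,b_jb_j^T.$$
The matrix with columns $Q^{1/2}b_j$ has operator norm at most one, and $\sum_j\langle b_j,v\rangle^2\le v^TQ^{-1}v=q$. In Frobenius norm, this yields
$$\|Q^{1/2}SQ^{1/2}\|_F\le2\sqrt q/t.\tag{10}$$
So the symmetric matrix $T=Q^{1/2}(Du+S)Q^{1/2}$ satisfies $\|T\|_F\le3\sqrt d/\eta$. Moreover,
$$\mathrm{div}\,v=\mathrm{tr}\,T,\qquad\mathrm{tr}((Dv)^2)=\|T\|_F^2,\qquad(Dv)v=Q^{1/2}TQ^{1/2}u.$$

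**Step 2: Integration by parts.** We have $\|Q^{1/2}\nabla s_j\|\le s_j/t$. If $F$ is a bounded field, the flux of $Q^{1/2}F$ through the boundary of $\{x\in K:\min_js_j>\epsilon\}$ is therefore $O(\epsilon)$.

Let $\psi$ be $\sqrt d\ln\|x\|$ truncated to $[-1,1]$. It is Lipschitz, and $E\psi^2=\delta$. The three fields $v$, $\psi v$ and $v\,\mathrm{div}\,v-(Dv)v$ have the form $Q^{1/2}F$ with $F$ bounded, and their divergences are bounded. By Bochner's identity, the last divergence is $(\mathrm{div}\,v)^2-\mathrm{tr}((Dv)^2)$. Letting $\epsilon\to0$ gives
$$E\,\mathrm{div}\,v=0,\qquad E(\mathrm{div}\,v)^2\le\frac{9d}{\eta^2},\qquad E\langle\nabla\psi,v\rangle=-E[\psi\,\mathrm{div}\,v]\le\frac{3\sqrt{d\delta}}\eta.\tag{11}$$

**Step 3: Conclusion.** Let $\Sigma=\{x:|\ln\|x\||<d^{-1/2}\}$. Then $P(x\notin\Sigma)\le\delta$, and $\sqrt{1+\|x\|^2}\le3$ on $\Sigma$. Almost everywhere,
$$\langle\nabla\psi,v\rangle=\mathbb 1_\Sigma\sqrt d\,q\,\frac{\sqrt{1+\|x\|^2}}{\|x\|^2}\ge\mathbb 1_\Sigma\frac{\sqrt d\,q}3 .$$
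By (11), $Eq\le\delta+9\sqrt\delta/\eta\le10\sqrt\delta/\eta$.

Next, $E\,\mathrm{div}\,v=0$ and (10) give
$$E\frac{\mathrm{tr}\,Q-q}{\sqrt{1+\|x\|^2}}=-E\,\mathrm{tr}(QS)\le\frac{2d}\eta E\sqrt q .$$
Restricting to $\Sigma$ and using $q\le\sqrt q$, we obtain
$$\frac1dE\,\mathrm{tr}\,Q\le\delta+\frac9\eta\sqrt{Eq}\le30\,\eta^{-3/2}\delta^{1/4}.\qquad\square$$

### A Result Needed for Proving Theorem 2

**Lemma 3** *In the setting of Section 4, as $d\to\infty$:*

*(i) Uniformly for bounded $y$, $V(\hat\sigma y)=h(y^2/2-y)+O(d^{-3/2})$, and for the step-size $\hat\sigma y$ we have $EM=(-c_w+O(d^{-1/2}))e_1$. Also $V^*=-h/2+O(d^{-3/2})$.*

*(ii) For all $y>0$,*
$$\frac cd\min\{1,\ln^2y\}-Cd^{-5/2}\le V(\hat\sigma y)-V^*\le\frac Cd(y-1)^2+Cd^{-5/2}.$$

**Proof.** Let $s,s',t$ range over a bounded subset of $[0,\infty[$. Put $\zeta_i=\langle N^i,e_1\rangle$ and $\chi_i=(\|N^i\|^2-d)/(2d)$. For the step-size $s/d$, the ranking $\pi_s$ sorts the numbers $\zeta_i+s\chi_i$. Sorting is 1-Lipschitz for the maximum norm, so
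$$|\xi_{\pi_s}-\xi_{\pi_0}|\le2s\max_i|\chi_i|.\tag{12}$$
Since $E\xi_{\pi_0}=-c_w$, and $EM$ is parallel to $e_1$ by symmetry, this proves the claim on $EM$.

Let $L=\ln d$. Let $\Omega_0$ be the event that $|\zeta_i|\le L$, $|\chi_i|\le Ld^{-1/2}$ and $|\,\|M_\pi\|^2/d-\omega|\le Ld^{-1/2}$ for all $i,\pi$. Its complement has probability $O(e^{-cL^2})$. By (3), (4) and the Cauchy–Schwarz inequality, the complement contributes $O(d^{-2})$ to the expectations below. Put
$$\phi_\pi(t)=d\ln\|e_1+tM_\pi/d\|,\qquad\psi_\pi(t)=\xi_\pi+t\|M_\pi\|^2/d.$$
On $\Omega_0$ we have $\phi_\pi'=\psi_\pi+O(L^2/d)$. With (12), this gives on $\Omega_0$
$$|\phi_{\pi_s}(t)-\phi_{\pi_{s'}}(t)|+|\psi_{\pi_s}(t)-\psi_{\pi_{s'}}(t)|\le CLd^{-1/2}\,\mathbb 1_{\{\pi_s\ne\pi_{s'}\}}.$$
If $\pi_s\ne\pi_{s'}$ on $\Omega_0$, two of the numbers $\zeta_i+s\chi_i$ are within $2Ld^{-1/2}|s-s'|$ of each other. With all other coordinates fixed, $\zeta_i\mapsto\zeta_i+s\chi_i$ has derivative at least $1/2$ on $[-L,L]$. So this event has probability at most $CLd^{-1/2}|s-s'|$.

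Now write
$$\phi_{\pi_s}(s)-\phi_{\pi_{s'}}(s')=\big(\phi_{\pi_s}(s)-\phi_{\pi_{s'}}(s)\big)+\int_{s'}^s\phi'_{\pi_{s'}}(t)\,dt.$$
Take expectations, and use the preceding bounds for the pairs $(s,s')$ and $(s',0)$. Since $\pi_0$ depends only on the first coordinates, $E\psi_{\pi_0}(t)=-c_w+\omega t+O(1/d)$. Hence
$$dV(s/d)-dV(s'/d)=\int_{s'}^s(\omega t-c_w)\,dt+O\big(L^2|s-s'|/d+d^{-2}\big).$$
Taking $s'=0$ gives the expansion of $V$ in (i). Taking $s'=d\hat\sigma$ gives, for bounded $y$,
$$\Big|V(\hat\sigma y)-V(\hat\sigma)-\frac h2(y-1)^2\Big|\le\frac h4(y-1)^2+Cd^{-5/2}.\tag{13}$$

For $y\ge Y$, (3) gives $Z^2\ge1-2\theta+Y^2h/4$ on $\Omega_0$, where $\theta=O(L^2/d)$. Thus $V(\hat\sigma y)\ge Y^2h/8-E\theta-o(1/d)$. By (4), this is nonnegative for a large enough constant $Y\geq2$. For every $y$ we also have $V(\hat\sigma y)\le\frac12E[Z^2-1]\le C(y+y^2)/d$. Together with (13) on $[0,Y]$, these bounds give $V^*=V(\hat\sigma)+O(d^{-5/2})$ and (ii). □

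### Proof of Theorem 2

**Proof of (i).** We study one block, with $x^*$ fixed. For $0\le k\le\tau$, put
$$y_k=\frac{\sigma_0e^{-kh/2}}{\hat\sigma R_k},\qquad z_k=\ln y_k.$$
The block starts with the error $z=z_0$, and the next block starts with $z'=z_\tau+\ln[\Lambda_0]$. Let $\Phi(z)=\sqrt{1+z^2}$. We shall prove that, uniformly in $z$, the variance of $z_\tau$ is bounded and
$$E\big[\ln(R_\tau/R_0)+C_1\Phi(z')\big]\le\tau V^*+C_1\Phi(z)+C/d\tag{14}$$
for a suitable constant $C_1$.

**Step 1: Step-sizes that are much too large.** Let $z\ge0$ and $W_k=y_k^{-2}$. Then $W_0\le1$ and
$$W_{k+1}=e^h\|\sqrt{W_k}\,u_k+\hat\sigma M_k\|^2 .$$
Hence $EW_{k+1}\le(1+C/d)EW_k+C/d$, and $EW_\tau\le C$.

By (3), $W_{k+1}\ge(1-2\theta_k)W_k+\hat\sigma^2\|M_k\|^2/2$. With probability $1-O(1/d)$, we have $\theta_k\le1/4$ and $\|M_k\|^2\ge\omega d/2$ for all $k<\tau$, and $\sum_{k<\tau}\theta_k\le C$. This follows from (4), Gaussian concentration and Chebyshev's inequality. On this event $W_\tau\ge e^{-4C}\tau h/4\ge c$.

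One coordinate of the last step gives $P(W_\tau\le u^2)\le Cdu$, so $\|\ln^-W_\tau\|_4\le C\ln d$. Combining these bounds gives $Ez_\tau^2\le C$ for all $z\ge0$.

Fix a constant $z_+\ge1$ such that $E\Phi(z')\le z_+/2$ for all $z\ge0$. For $z>z_+$ we have
$$E\Phi(z')\le\Phi(z)-z/2,\qquad E\ln(R_\tau/R_0)-\tau V^*=z-Ez_\tau-\tau(h/2+V^*)\le Cz.$$
This proves (14) for $z>z_+$ and any large enough $C_1$.

**Step 2: A differential equation for $z\le z_+$.** Write $U=O_*(\epsilon)$ if, for each fixed $p$, $\|U\|_p=O(\epsilon)$ as $d\to\infty$, uniformly in $k\le\tau$ and $z\le z_+$. Put
$$\ell_k=\ln(R_{k+1}/R_k),\qquad P_k=\hat\sigma\sum_{i<k}M_i,\qquad q_k=\langle P_k,u_k\rangle .$$

Since $M_k$ is one of $\lambda!$ Gaussian vectors, its component along any $\mathcal G_k$-measurable unit vector has bounded conditional moments, and $\hat\sigma^2\|M_k\|^2=h+O_*(d^{-3/2})$. Burkholder's inequality for vector martingales then gives $\|P_k\|=O_*(1)$.

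By (4), $Ee^{p\kappa}=1+O(1/d)$ for fixed $p$. Hence $y_k\le y_0\exp(\sum_{i<k}\kappa_i)=O_*(1)$. From $-\kappa_k\le\ell_k\le\frac12(R_{k+1}^2/R_k^2-1)$ we get $\ell_k=O_*(1/d)$ and $e^{-\ell_k}=1-\ell_k+O_*(d^{-2})$.

The exact recursions are
$$\begin{aligned}z_{k+1}&=z_k-h/2-\ell_k,\\ q_{k+1}&=e^{-\ell_k}\langle P_k+\hat\sigma M_k,\ u_k+\hat\sigma y_kM_k\rangle,\\ \|P_{k+1}\|^2&=\|P_k\|^2+2\hat\sigma\langle P_k,M_k\rangle+\hat\sigma^2\|M_k\|^2.\end{aligned}$$
All increments are $O_*(1/d)$. By the inequalities of Burkholder and Doob, the martingale parts have maximum $O_*(d^{-1/2})$ over the block.

The drift of $z_k$ is at most $-h/2-V^*=O(d^{-3/2})$. So the event $\Omega_1=\{\max_kz_k\le z_++1\}$ fails with probability smaller than any power of $1/d$. Its complement is negligible in what follows, by the moment bounds above.

By Lemma 3(i) and $\hat\sigma c_w=h$, the conditional means of the three increments are, up to $O_*(d^{-3/2})$,
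$$-\tfrac h2(y_k-1)^2,\qquad h\big(y_k-1-\tfrac12y_k^2q_k\big),\qquad h(1-2q_k).$$
Let $\bar y=e^{\bar z}$ and $\bar q$ solve
$$\dot{\bar z}=-\tfrac12(\bar y-1)^2,\qquad\dot{\bar q}=\bar y-1-\tfrac12\bar y^2\bar q,\qquad\bar z(0)=z,\quad\bar q(0)=0.$$
The first equation is Lipschitz on $]-\infty,z_++1]$. The second is linear in $\bar q$, with coefficients that are bounded and Lipschitz in $\bar z$ there. Gronwall's lemma on $\Omega_1$ gives
$$z_k=\bar z(kh)+O_*(d^{-1/2}),\qquad z'=\Psi(z)+O_*(d^{-1/2}),\tag{15}$$
where $\Psi(z)=\bar z(1/4)+\ln[\bar\Lambda]$ and $\bar\Lambda=1-8\int_0^{1/4}\bar q$.

**Step 3: Contraction.** We claim that
$$|\Psi(z)|\le|z|-0.03\min\{|z|,1\}.\tag{16}$$
We use the formula $\bar q(t)=\int_0^t(\bar y(s)-1)\exp(-\frac12\int_s^t\bar y^2)\,ds$, for $t\le1/4$.

Suppose $z\le0$, and let $\alpha=1-\bar y\in[0,1[$ and $\alpha_0=\alpha(0)$. Then $0\le\dot\alpha=\frac12(1-\alpha)\alpha^2\le\alpha/8$, so
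$$e^{-1/8}\alpha_0t\le-\bar q(t)\le e^{1/32}\alpha_0t .$$
Hence $0.22\alpha_0\le\bar\Lambda-1\le0.26\alpha_0$ and $\ln\bar\Lambda\ge0.19\alpha_0$. Also $0\le z-\bar z(1/4)\le0.13\alpha_0$. Thus $0.06\alpha_0\le\Psi(z)-z\le0.26\alpha_0$. Since $\frac12\min\{|z|,1\}\le\alpha_0\le|z|$, (16) follows.

Suppose $z\ge0$. Then $1\le\bar y\le y_0$ and $0\le\bar q(t)\le(y_0-1)t$, so
$$1\ge[\bar\Lambda]\ge\max\{\tfrac12,\ 1-\tfrac14(y_0-1)\}\ge y_0^{-3/4}.$$
The last inequality follows from convexity on $[1,3]$ and $3^{-3/4}<1/2$. Hence $\Psi(z)\ge-3z/4$. For the upper bound there are two cases.

- If $y_0\le2$, then $\bar y(t)-1\ge(y_0-1)e^{-t}$ and $\bar q(t)\ge e^{-1/2}(y_0-1)t$. This gives $\Psi(z)\le0.85z$.
- If $y_0\ge2$, then $\Psi(z)\le\bar z(1/4)\le z-1/32$, because $\dot{\bar z}\le-1/8$ as long as $\bar y\ge3/2$.

This proves (16).

**Step 4: Conclusion.** Let $z\le z_+$. Jensen's inequality gives $E\Phi(z')\le\Phi(\|z'\|_2)$. Moreover $\Phi''\le1$, and $\Phi'(s)$ is comparable to $\min\{s,1\}$ for $s\ge0$. So (15) and (16) give
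$$E\Phi(z')\le\Phi(z)-c\min\{z^2,1\}+C/d.$$
By Lemma 3(ii), (15) and $|\bar y-1|\le|y_0-1|$,
$$E\ln(R_\tau/R_0)-\tau V^*=\sum_{k<\tau}E[V(\hat\sigma y_k)-V^*]\le C\min\{z^2,1\}+C/d.$$
This proves (14). The variance of $z_\tau$ is bounded by Step 1 and (15), and therefore so is the variance of the bracket in (14).

Apply the LLN along the blocks. The terms in $\Phi$ telescope and $\Phi\ge0$, so
$$\limsup_j\frac{\ln R_{j\tau}}{j\tau}\le V^*+\frac C{\tau d}\le V^*+\frac{C}{d^2}.$$
As in Lemma 1, $\ln R_n-nV^*$ differs by $o(n)$ from the sum in (5), which is nondecreasing in $n$. The bound thus extends to all $n$.

**Proof of (ii).** Apply Proposition 1 with $a=b=|V^*|/3\sim h/6$, $m=d$ and $\bar\sigma=2\hat\sigma$. By (3) and (4), (a) holds with $B=Cb$, so $p$ is a positive constant. Condition (c) holds with $t=2\eta/\sqrt d$ for a small constant $\eta$.

By Lemma 3(ii), the choice $\varepsilon=cd^{-2}$ gives (b), and gives
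$$\Delta(\hat\sigma y)\ge\min\{1,d\ln^2y\}-o(1)$$
uniformly in $y$. Proposition 2, applied to $K/2$, yields
$$E(1-H_K(x,t)/d)^+\le C\big(E\Delta(\bar\sigma/\|x\|)+o(1)\big)^{1/4}\le p/4+\beta E\Delta(\bar\sigma/\|x\|)$$
for a large constant $\beta$ and all large $d$. This is (d). So $\varepsilon p/(8\beta)$, a constant multiple of $d^{-2}$, is unavoidable. □

### Results Needed for Proving Theorem 3

Let $Y^1,\dots,Y^\lambda$ be independent with density $f$, ranked by norm, and let $W=\|\sum_iw^iY^{i:\lambda}\|$. When $Y^j$ has rank $i$, the weighted sum is $w^iY^j$ plus a function of the other points. For any Borel set $S$, a union bound over $j$ gives
$$P(W\le u,\ Y^{i:\lambda}\in S)\le C\lambda\,(u/w^i)^d\sup_Sf,\tag{17}$$
where $C$ depends only on $d$.

**Lemma 4** *Let the $Y^i$ have law $\mathcal N(z,I_d)$ with $\|z\|\le r$. Let $D$ be the diameter of the set of points whose distances to the $Y^i$ are in the same order as those of $0$. With constants depending only on $d$ and $r$,*
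$$P(D>u)\le Ce^{-c\lambda^2u}+Ce^{-c\lambda}\qquad(u>0).$$

**Proof.** By monotonicity it suffices to treat $u=4\epsilon$ with $\epsilon\le1/\lambda$. For $\nu$ in a finite $\frac14$-net of the unit sphere, let $S_\pm$ be the set of points with norm in $[1,3]$ and direction within $\frac14$ of $\pm\nu$.

Suppose that $Y^i\in S_-$, $Y^j\in S_+$ and $\|Y^i\|<\|Y^j\|<\|Y^i\|+\epsilon$. Every $x$ inducing the same order satisfies $2\langle x,Y^j-Y^i\rangle<6\epsilon$. If the direction of $x$ is within $\frac14$ of $\nu$, the left side is at least $\frac72\|x\|$, so $\|x\|\le2\epsilon$. Thus $D\le4\epsilon$ if such a pair exists for every $\nu$.

Reveal the first $\lfloor\lambda/2\rfloor$ points one by one. Each has conditional probability at least $c$ of lying in $S_-$ with a norm in $[1,\frac52]$ that is more than $\epsilon$ away from all earlier norms. Indeed, the excluded norms have total length at most $1$. So, except with probability $Ce^{-c\lambda}$, the suitable values of $\|Y^j\|$ form a set of length at least $c\lambda\epsilon$. Each remaining point then completes a pair with probability at least $c\lambda\epsilon$, independently of the others. A union bound over $\nu$ finishes the proof. □

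**Lemma 5** *Fix $d$, $\mu$ and the weights. For large $\lambda$, $V$ has a unique minimizer $\sigma_{opt}$, which tends to $d^{-1/2}$, and $V^*=-\frac1d\ln\lambda+O(1)$. For all $y>0$ and $\epsilon\ge0$,*
$$V(\sigma_{opt}y)-V^*\ge c\min\{1,\ln^2y\},\qquad V(\sigma_{opt}(1+\epsilon))-V^*\le C\min\{\epsilon^2,\epsilon\}.$$
*Moreover, $P(Z(\sigma)\le u)\le C\lambda u^d$ for all $\sigma>0$ and $u\le1/2$.*

**Proof.** Let $f_\sigma$ be the density of $\mathcal N(e_1,\sigma^2I_d)$, let $F_\sigma(r)$ be its mass on $B(0,r)$, and let $\tilde V=V+\frac1d\ln\lambda$.

If $Z(\sigma)\le1/2$, some selected offspring has first coordinate at most $1/2$. Put $J(\sigma)=\sigma^{-d}e^{-1/(8\sigma^2)}$. Then (17) gives $P(Z(\sigma)\le u)\le C\lambda J(\sigma)u^d$ for $u\le1/2$. Since $J$ is bounded, this proves the last claim. Integrating the tail also gives
$$\tilde V(\sigma)\ge\tfrac1d\min\{\ln\lambda,-\ln J(\sigma)\}-C.\tag{18}$$

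For $\sigma\ge\frac12d^{-1/2}$, splitting the offspring into $\mu$ groups gives
$$P(\|Y^{\mu:\lambda}\|>u\sigma)\le\mu\exp\big(-c\lfloor\lambda/\mu\rfloor\min\{u^d,u\}\big).$$
Since $Z(\sigma)\le\|Y^{\mu:\lambda}\|$, it follows that
$$\tilde V(\sigma)\le\ln\sigma+C\qquad(\sigma\ge\tfrac12d^{-1/2}).\tag{19}$$

Now let $\sigma$ range over a compact subset of $]0,\infty[$. The joint density of the selected offspring [1, Lemma 1] gives, after rescaling,
$$\tilde V(\sigma)=\frac{\lambda!\,\lambda^{-\mu}}{(\lambda-\mu)!}\int_{\|y^1\|<\dots<\|y^\mu\|}\ln\Big\|\sum_iw^iy^i\Big\|\ \prod_if_\sigma(\lambda^{-1/d}y^i)\ \big(1-F_\sigma(\lambda^{-1/d}\|y^\mu\|)\big)^{\lambda-\mu}dy.$$

- Where $\|y^\mu\|>\lambda^{1/d}$, we have $F_\sigma\ge c$. This part of the integral and its first two derivatives in $\sigma$ are exponentially small.
- Elsewhere, $\lambda F_\sigma\ge c\|y^\mu\|^d$ and $\lambda|\partial_\sigma^jF_\sigma|\le C\|y^\mu\|^d$ for $j\le2$. The integrand and its first two derivatives are dominated by the integrable function $C\,\big|\ln\|\sum_i w^iy^i\|\big|\,(1+\|y^\mu\|^{2d})e^{-c\|y^\mu\|^d}$.

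The density converges pointwise, with two derivatives in $\sigma$, to the probability density
$$f_\sigma(0)^\mu\exp\big(-f_\sigma(0)\,\mathrm{vol}\,B(0,\|y^\mu\|)\big).$$
By dominated convergence and scaling, $\tilde V$ converges locally in $C^2$ to a constant minus $\frac1d\ln f_\sigma(0)$, that is, to
$$\text{const}+\ln\sigma+\frac1{2d\sigma^2}.$$
This function has a unique minimum, at $d^{-1/2}$, with second derivative $2d$. Since $J$ vanishes at $0$ and at $\infty$, (18) and (19) extend the resulting local estimates to the stated ranges. □

### Proof of Theorem 3

**Upper bounds.** While $K_n$ is unbounded, $R_n/\sigma_n\le1$ for $n\ge R_0$. By Lemma 4, for large $\lambda$ each such iteration makes the cell bounded with conditional probability at least $1/2$. So the cell is bounded from an almost surely finite time on.

From then on, $\sigma_n/R_n=\sigma(1+\epsilon_n)$ with $0\le\epsilon_n\le\mathrm{diam}\,K_n/R_n$. Translate $x^*$ to $0$ and divide lengths by $\sigma_n$. The parent then has norm at most $1/\sigma$, and $K_n$ has diameter at most $2/\sigma$. Since $K_{n+1}\subset K_n$,
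$$\epsilon_{n+1}\le\min\{D,2/\sigma\}/W.$$
Condition on $\mathcal G_n$. Lemma 4 gives $\|\min\{D,2/\sigma\}\|_{10}\le C\lambda^{-2}$. Apply (17) to the largest weight, which is at least $1/\mu$. Since $d\ge3$, this gives $\|1/W\|_{5/2}\le C\mu\lambda^{1/d}$. By Hölder's inequality,
$$E[\epsilon_{n+1}^2\mid\mathcal G_n]\le C\mu^2\lambda^{-4+2/d},\tag{20}$$
where $C$ depends only on $d$ and a lower bound for $\sigma$.

For (i), combine (5), Lemma 5, (20) and the LLN applied to $\min\{\epsilon_{n+1}^2,\epsilon_{n+1}\}$.

For (ii), differentiate the Gaussian density of the offspring. For $s\ge\sigma_{\min}$,
$$|sV'(s)|=\Big|E\Big[\ln\frac{Z(s)}s\sum_{i=1}^\lambda(\|N^i\|^2-d)\Big]\Big|\le\sqrt{2\lambda d}\,\Big\|\ln\frac{Z(s)}s\Big\|_2\le C\sqrt\lambda\ln\lambda.$$
The last step uses (17) for the lower tail, and $Z(s)/s\le1/\sigma_{\min}+\max_i\|N^i\|$ for the upper tail. Hence $V(\sigma(1+\epsilon))\le V(\sigma)+C\epsilon\sqrt\lambda\ln\lambda$. We conclude with (5), (20) and the LLN applied to $\epsilon_{n+1}$.

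**Lower bound.** Apply Proposition 1 with $a=|V^*|-2$, $b=m=1$, $\beta=2$ and $\bar\sigma=2\sigma_{opt}$. By Lemma 5, $e^a$ is of order $\lambda^{1/d}$, and
$$P(-\ln Z(\sigma)-a>s)\le Ce^{-ds}\qquad(s\ge0)$$
uniformly in $\sigma$. So (a) holds with a constant $B$, and (c) holds with $t=c\lambda^{-2+1/d}$.

Take $\varepsilon=\eta^2t^2$, with $\eta$ a small constant. Lemma 5 gives (b), and shows that
$$\{x:\Delta(\bar\sigma/\|x\|)<1\}\subset\{x:\ |\,\|x\|-2|\le C\eta t\}.$$
Any sphere meets a ball of radius $t$ in an area at most $Ct^{d-1}$. This shell therefore fills a fraction at most $C\eta\le1/2$ of any such ball, and Lemma 2 gives (d). Thus $\varepsilon p/16$, a constant multiple of $\lambda^{-4+2/d}$, is unavoidable. □
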